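# Optimal PAC Policy Identification in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding a near-optimal policy, given a simulator, in a discounted Markov decision process with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. Values are scaled to $[0,1]$. A policy is judged by its *aggregate regret*, which is its suboptimality averaged over a given initial distribution. For all $\epsilon,\delta\in(0,1)$, our adaptive algorithm uses $O(SAH\ln(2/\delta)/\epsilon^2)$ samples and returns a stationary randomized policy with regret at most $\epsilon$, with probability at least $1-\delta$. The bound has no logarithm of $S$, $A$, $H$ or $1/\epsilon$, and no lower-order term.

We prove lower bounds for $S\ge3$, $A\ge2$, $H\ge2$, $\epsilon\le10^{-3}$ and $\delta\le10^{-2}$. In this range the algorithm is optimal up to a constant for each fixed $\delta$, and up to a universal constant whenever $H\ge\log_AS$. In the latter case, non-adaptive sampling must pay $\ln(SA/\delta)$ in place of $\ln(1/\delta)$. In the same range, with no condition relating $H$ to $S$, we show that $\epsilon$-optimality from all states at once costs $\Theta(SAH\ln(S/\delta)/\epsilon^2)$ samples.

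## 1 Introduction

We consider policy identification in a discounted Markov decision process (MDP) with a generative model. There are $S$ states and $A$ actions, and we call each of the $n=SA$ state–action pairs an *arm*. Pulling arm $i$ returns an independent sample $(\rho,s')$ from an unknown distribution $P_i$, where $\rho\in[0,1]$ is a reward and $s'$ is the next state. The algorithm chooses its pulls sequentially and then outputs a policy. Throughout, policies are stationary and may be randomized.

Let $\gamma\in(0,1)$ be the discount factor and $H=1/(1-\gamma)$. The value of a policy $\pi$ is
$$V^\pi(s)=(1-\gamma)\,\mathbf E\Big[\sum_{t\ge0}\gamma^t\rho_t\ \Big|\ s_0=s\Big]\in[0,1],$$
and $V^*$ is the optimal value. For a distribution $\mu$ on states, write $V(\mu)=\sum_s\mu(s)V(s)$. Given $\mu$, which may be a point mass, the *aggregate regret* of $\pi$ is
$$\mathcal L_\pi=V^*(\mu)-V^\pi(\mu).\tag{1}$$
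We want $\mathcal L_\pi\le\epsilon$ with probability at least $1-\delta$. For unscaled values in $[0,H]$, replace $H/\epsilon^2$ by $H^3/\epsilon^2$ in every bound below.

Our starting point is the work of Zhou, Chen & Li (2014) on selecting $K$ arms. They showed that, when a selection is judged by its average reward, adaptive sampling removes the logarithm of the number of arms that uniform sampling has to pay. A policy is also a selection of arms judged by an average: $V^\pi(\mu)$ is the mean reward under the discounted frequencies with which $\pi$ uses the arms. We ask whether their phenomenon survives when the feasible selections are themselves unknown, because they depend on the transitions.

The difficulty is that the worth of an arm depends on the value function, and hence on the samples of all other arms. Known leave-one-out arguments handle this dependence when the sample sizes are fixed in advance. Under adaptive sampling, the samples of one arm influence the sample sizes of the others, and those arguments fail. Controlling each arm uniformly over all value functions would cost an extra factor of $S$.

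Our results are the following.

1. **Sections 3 & 4.** We give an algorithm with sample complexity $O\big(\frac{nH}{\epsilon^2}\ln\frac2\delta\big)$ for all values of the parameters. It repeatedly solves the empirical MDP and replaces the samples on which the solutions have relied most. Its input is a budget, and its guarantee holds for every $\delta$. From it we derive an algorithm that is $\epsilon$-optimal from every state and uses $O\big(\frac{nH}{\epsilon^2}\ln\frac{2S}\delta\big)$ samples.

2. **Section 5.** For $S\ge3$, $A\ge2$, $H\ge2$, $\epsilon\le10^{-3}$ and $\delta\le10^{-2}$, we show that the second bound is tight. The first is tight for fixed $\delta$, and for all $\delta$ if $H\ge\log_AS$. Under this last condition, non-adaptive sampling needs $\Omega\big(\frac{nH}{\epsilon^2}\ln\frac n\delta\big)$ samples. At constant confidence, adaptivity then saves exactly a factor of order $\ln(SA)$.

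## 2 Related Works

For bandits, median elimination (Even-Dar et al., 2006) removes the factor $\ln n$ and matches the lower bound of Mannor & Tsitsiklis (2004). Zhou et al. (2014) extended this to $K$ arms. Audibert & Bubeck (2009) removed the same factor from cumulative regret. Their analysis protects only the optimal arm against underestimation, and so does ours.

Sample complexity with a generative model goes back to Kearns & Singh (1998). Azar et al. (2013), Sidford et al. (2018) and Agarwal et al. (2020) obtained the rate $nH/\epsilon^2$ up to logarithms, on growing ranges of $\epsilon$. Li et al. (2020) covered the full range. These guarantees hold for all states, and each carries a factor of at least $\ln(n/\delta)$.

The closest work is that of Zurek & Chen (2026). They determine the sample complexity up to absolute constants for an *oblivious*, that is, non-adaptive, generative model. We take from them the idea of bracketing the Bellman residual, and we claim no novelty for the non-adaptive bound in Proposition C.1. Theorem 5.2 shows that no oblivious method can attain our main bound. Zamir et al. (2026) close the logarithmic gap for regret in episodic learning, which is a different model.

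We also use several established tools:

- the leave-one-out construction of Agarwal et al. (2020) and the total variance argument of Azar et al. (2013);
- the extraction of a policy from averaged occupancy measures, as in primal–dual methods (Jin & Sidford, 2020; Neu & Okolo, 2023);
- disjoint batches of doubling size, as in Zhang et al. (2024);
- offset empirical processes (Liang et al., 2015).

Our union bound over sets of batches follows the one over sets of arms in Lemma 4.2 of Zhou et al. (2014). The hard instances combine constructions of Mannor & Tsitsiklis (2004), Strehl et al. (2009), Azar et al. (2013) and Domingues et al. (2021).

## 3 Algorithm

The *occupancy measure* of a policy started from $\mu$ is the probability vector
$$d(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s,\ a_t=a].$$
Samples are drawn in batches. Batch $(i,k)$ consists of $2^km$ fresh samples of arm $i$. It has *capacity* $2^k$ and a *load* that starts at zero.

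**Algorithm 1: Route-and-Replace**

1. **Input:** a distribution $\mu$ and an integer $m\ge1$.
2. Draw batch $(i,0)$ for every arm $i$.
3. For rounds $r=1,2,\dots$, while the total load is less than $n$:
   - **Solve.** Form the empirical MDP in which each arm follows the empirical distribution of its latest batch. In this MDP, compute the optimal value $\widehat V_r$ and the occupancy measure $d_r$ of an optimal policy started from $\mu$.
   - **Route.** For each arm $i$, add $\eta_rd_r(i)$ to the load of its latest batch. Here $\eta_r$ is the largest number for which no batch exceeds its capacity and the total load does not exceed $n$.
   - **Replace.** If the total load is still less than $n$, draw batch $(i,k+1)$ for each arm whose latest batch $(i,k)$ is full.
4. Let $w_{s,a}$ be the total load of all batches of arm $(s,a)$.
5. **Output** $\pi(a\mid s)=w_{s,a}/\sum_{a'}w_{s,a'}$, chosen arbitrarily where the denominator is zero.

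The full batches have total capacity at most $n$, and each is replaced by one twice as large. So the drawn batches have total capacity at most $3n$, and the algorithm uses at most $3nm$ samples. Every round before the last fills a batch, so there are at most $n$ rounds.

**Remark 3.1.** Two choices drive the analysis. The loads follow occupancy measures of the empirical MDP, and the rounds are merged into one stationary policy. As a result, we never need to show that the policy of any single round is good in the true MDP.

**Remark 3.2.** At most $SH$ further samples in expectation give a deterministic policy with the same expected regret. Run the algorithm of Wilson (1996) on the chain that follows $\pi$ and jumps to a root with probability $1-\gamma$ at each step, labelling each edge by its action. This uses at most $S$ walks. It returns a rooted spanning tree with probability proportional to the product of its edge probabilities.

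The labels define a deterministic policy $\tau$. By the matrix-tree theorem, $\tau$ has probability proportional to $\det(I-\gamma P^\tau)\prod_s\pi(\tau(s)\mid s)$. By Cramer's rule, both $\det(I-\gamma P^\pi)$ and $\det(I-\gamma P^\pi)V^\pi$ are multilinear in the rows $\pi(\cdot\mid s)$. Hence $\mathbf E[V^\tau\mid\pi]=V^\pi$.

## 4 Bounding the Regret and the Sample Complexity

We begin with notation. Let $s_i$ be the state of arm $i$. For $V\in\mathbb R^S$, define
$$X_V(\rho,s')=(1-\gamma)\rho+\gamma V(s'),$$
and let $\theta_i(V)$ and $\sigma_i^2(V)$ be the mean and variance of $X_V$ under $P_i$. We write $P_if$ for the mean of a function $f$, and $P_iV$ for the mean of $V(s')$. For a batch $b$, the symbols $\widehat P_b$ and $\widehat\theta_b$ denote empirical means. Symbols without a hat refer to the arm of $b$.

In any MDP, the occupancy measure $d$ of a policy $\pi$ started from $\nu$ satisfies, for every $V$,
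$$\sum_id(i)\big(V(s_i)-\gamma P_iV\big)=\frac{V(\nu)}H,\tag{2}$$
$$\sum_id(i)\big(\theta_i(V)-V(s_i)\big)=\frac{V^\pi(\nu)-V(\nu)}H.\tag{3}$$
The first identity is a telescoping sum. The second follows because $V^\pi(\nu)$ is the mean reward under $d$.

We compare both $V^*$ and the value of the output with the average empirical value
$$U=\frac1n\sum_r\eta_r\widehat V_r.$$
For $\delta\in(0,1)$, put $\ell=\ln(6/\delta)$ and $x=\sqrt{H\ell/m}$.

**Lemma 4.1.** *Suppose $x\le1/80$. For any fixed distribution $\nu$ on states, with probability at least $1-\delta/2$,*
$$U(\nu)\ge V^*(\nu)-11x.$$

To prove this, we fix an optimal policy and let an adversary choose the worst batch at every state. The resulting value lies below every $\widehat V_r$. It does not depend on the decisions of the algorithm, so a leave-one-out argument applies to it. See Appendix A.

**Lemma 4.2.** *Suppose $x\le1/80$. With probability at least $1-\delta/2$, the output $\pi$ satisfies*
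$$V^\pi(\mu)\ge U(\mu)-43x.$$

Here the difference $U(\mu)-V^\pi(\mu)$ is a load-weighted sum of sampling errors, all evaluated at the single function $V^\pi$. We can therefore pay for uniformity over value functions once, rather than once per arm. The capacities spread this cost over $n$ units of load. See Appendix B.

**Theorem 4.3.** *For every MDP, $\mu$ and $m$, Algorithm 1 uses at most $3nm$ samples. For every $\delta\in(0,1)$, with probability at least $1-\delta$, its output satisfies*
$$\mathcal L_\pi\le80\sqrt{\frac{H\ln(6/\delta)}m}.$$

*Proof.* If $x>1/80$, the bound exceeds 1. Otherwise, Lemma 4.1 with $\nu=\mu$ and Lemma 4.2 give $\mathcal L_\pi\le54x$. ∎

**Corollary 4.4.** *For all $\epsilon,\delta\in(0,1)$, aggregate regret at most $\epsilon$ is achieved with probability at least $1-\delta$ using*
$$Q=O\Big(\frac{SAH}{\epsilon^2}\ln\frac2\delta\Big)$$
*samples.*

Running the algorithm on a sequence of reweighted initial distributions gives a guarantee for all states. The proof is in Appendix C.

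**Theorem 4.5.** *For all $\epsilon,\delta\in(0,1)$, there is an algorithm that uses $O\big(\frac{SAH}{\epsilon^2}\ln\frac{2S}\delta\big)$ samples and, with probability at least $1-\delta$, outputs a policy with $\max_s(V^*(s)-V^\pi(s))\le\epsilon$.*

## 5 Matching Lower Bounds

Throughout this section,
$$S\ge3,\quad A\ge2,\quad H\ge2,\quad 0<\epsilon\le10^{-3},\quad0<\delta\le10^{-2}.\tag{4}$$
An algorithm may be randomized. It takes at most $Q$ samples in expectation on every MDP and outputs a stationary policy. We call it *$(\epsilon,\delta)$-correct* if, for every MDP and given initial state, $\mathcal L_\pi\le\epsilon$ with probability at least $1-\delta$. The proofs are in Appendix D.

### 5.1 First Lower Bound: $Q=\Omega(SAH/\epsilon^2)$

**Theorem 5.1.** *Under (4), every $(\epsilon,\delta)$-correct algorithm has $Q=\Omega(SAH/\epsilon^2)$.*

In the hard instance, the initial state leads to a random one of $S-2$ bandit problems. Most of them must be solved.

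### 5.2 Second Lower Bound: The Dependence on $\delta$

**Theorem 5.2.** *Assume (4), and let $M=\min\{\lfloor S/3\rfloor,A^{\lceil H\rceil}\}$. Every $(\epsilon,\delta)$-correct algorithm has*
$$Q=\Omega\Big(\frac{MAH}{\epsilon^2}\ln\frac1\delta\Big).$$
*If the algorithm chooses its pulls independently of the observations, then $\ln(1/\delta)$ can be replaced by $\ln(MA/\delta)$.*

Here the policy can steer to any of $MA$ arms. If $H\ge\log_AS$, then $M=\lfloor S/3\rfloor$, and the first bound matches Corollary 4.4.

### 5.3 Third Lower Bound: All Initial States

**Theorem 5.3.** *Assume (4). If an algorithm achieves $\max_s(V^*(s)-V^\pi(s))\le\epsilon$ with probability at least $1-\delta$ on every MDP, then $Q=\Omega\big(\frac{SAH}{\epsilon^2}\ln\frac S\delta\big)$.*

## 6 Conclusions and Future Work

Under aggregate regret, adaptive sampling removes the union bound over arms in discounted MDPs, as it does in bandits. Under (4) and $H\ge\log_AS$, the minimax sample complexity is $\Theta(SAH/\epsilon^2)$ times the following factor.

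| | Adaptive sampling | Non-adaptive sampling |
|---|---|---|
| Given initial distribution | $\ln(1/\delta)$ | $\ln(SA/\delta)$ |
| All initial states | $\ln(S/\delta)$ | $\ln(SA/\delta)$ |

We have not determined the dependence on $\delta$ for a given initial distribution when $H$ is much smaller than $\log_AS$. A policy then cannot steer to most states within the horizon. The confidence term may shrink in that case, as it does with $K$ in Zhou et al. (2014). It is also open whether far fewer than $n$ rounds of adaptivity suffice.

## A Proof of the Underestimation Bound (Lemma 4.1)

The algorithm only uses batches with $k\le1+\log_2n$. We regard all of these as drawn independently in advance. We will use the following consequence of $e^y\le1+y+y^2$ for $|y|\le1$:
$$\mathbf Ee^Y\le e^{\operatorname{Var}Y}\quad\text{if }\mathbf EY=0\text{ and }|Y|\le1.\tag{5}$$

**Lemma A.1.** *Fix $\bar k\ge0$ and a set $I$ of arms containing at least one arm of each state. Let $q\in[0,1]^I$ and $W\in[0,1]^S$ be the unique solution of*
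$$q_i=\min_{0\le k\le\bar k}\widehat\theta_{(i,k)}(W),\qquad W(s)=\max_{i\in I:\,s_i=s}q_i.\tag{6}$$
*For every $i\in I$, $\kappa\in(0,1]$ and $t>0$,*
$$\Pr\Big[\theta_i(W)-q_i>\kappa\sigma_i^2(W)+\frac t{\kappa m}\Big]\le2e^{-t}.$$
*If $\bar k=0$, the same bound holds with $q_i-\theta_i(W)$ on the left.*

*Proof.* The map on $q$ defined by (6) is a monotone $\gamma$-contraction in the maximum norm and preserves $[0,1]^I$. So the solution exists and is unique.

Fix $i$. For $u\in\mathbb R$, replace the equation for $q_i$ by $q_i=u$, and call the resulting value function $W^u$. The family $(W^u)_u$ is independent of the batches of arm $i$, and $W=W^{q_i}$. Comparing the two fixed-point iterations shows that
$$0\le W^{u'}-W^u\le u'-u\qquad\text{for }u\le u'.\tag{7}$$
Define
$$\Psi(V)=-\frac1\kappa\ln P_ie^{-\kappa X_V},\qquad g(u)=\Psi(W^u)-u,\qquad h(u)=\min_k\widehat\theta_{(i,k)}(W^u)-u.$$
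Both $\Psi$ and $\min_k\widehat\theta_{(i,k)}$ are monotone, and both increase by $\gamma c$ when a constant $c$ is added to their argument. By (7), $g$ and $h$ are continuous and decrease at rate at least $1-\gamma$. Also $h(q_i)=0$.

Let $u_0$ be the unique solution of $g(u_0)=t/(\kappa m)$. It depends only on the batches of the other arms.

By (5), $\Psi(W)\ge\theta_i(W)-\kappa\sigma_i^2(W)$. So the event in the lemma implies $g(q_i)>g(u_0)$. Then $q_i<u_0$, and hence $h(u_0)<0$. This means that, for some $k$,
$$\widehat\theta_{(i,k)}(W^{u_0})<u_0=\Psi(W^{u_0})-\frac t{\kappa m}.\tag{8}$$
Condition on the other arms, so that $W^{u_0}$ is fixed. The variable $\exp\big(\kappa2^km(\Psi-\widehat\theta_{(i,k)})(W^{u_0})\big)$ has mean one. By Markov's inequality, (8) has probability at most $e^{-2^kt}$. Finally, $\min\{1,\sum_{k\ge0}e^{-2^kt}\}\le2e^{-t}$.

For the last claim, use $\Psi(V)=\kappa^{-1}\ln P_ie^{\kappa X_V}$, for which $\Psi(W)\le\theta_i(W)+\kappa\sigma_i^2(W)$. Choose $u_0$ with $g(u_0)=-t/(\kappa m)$. The event now implies $q_i>u_0$, and so $\widehat\theta_{(i,0)}(W^{u_0})>\Psi(W^{u_0})+t/(\kappa m)$. This has probability at most $e^{-t}$. ∎

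The next lemma is deterministic.

**Lemma A.2.** *Let $\tau$ be a deterministic policy, and index its arms by their states. Let $d$ be its occupancy measure from $\nu$ in the true MDP. Suppose that $W\in[0,1]^S$, $z\ge0$ and $0<\kappa\le1/4$ satisfy*
$$\theta_s(W)-W(s)\le\kappa\sigma_s^2(W)+z(s)\qquad\text{for all }s.$$
*Then $V^\tau(\nu)-W(\nu)\le2\kappa+2H\sum_sd(s)z(s)$. The statement remains true if the left sides of the hypothesis and the conclusion are both negated.*

*Proof.* Let $e(s)=(\theta_s(W)-W(s))_+$ and $\bar e=\sum_sd(s)e(s)$. By convexity,
$$(1-X_W)^2\le1/H+\gamma(1-W(s'))^2.$$
Also $(1-\theta_s(W))^2\ge(1-W(s))^2-2e(s)$. Subtracting gives
$$\sigma_s^2(W)\le1/H+\gamma P_s(1-W)^2-(1-W(s))^2+2e(s).$$
Average under $d$ and apply (2) to the nonnegative function $(1-W)^2$. We get $\sum_sd(s)\sigma_s^2(W)\le1/H+2\bar e$. The hypothesis then yields
$$\bar e\le\kappa/H+2\kappa\bar e+\sum_sd(s)z(s).$$
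Since $2\kappa\le1/2$, and $V^\tau(\nu)-W(\nu)\le H\bar e$ by (3), the first claim follows. For the second, replace $\rho$ by $1-\rho$ and $W$ by $1-W$. ∎

*Proof of Lemma 4.1.* Let $\tau$ be a deterministic optimal policy of the true MDP. Let $W$ solve (6) with $I$ the set of arms of $\tau$ and $\bar k=\lfloor1+\log_2n\rfloor$. In every round, the empirical Bellman optimality operator maps $W$ to a function that is at least $W$. By monotonicity, $\widehat V_r\ge W$ for all $r$, so $U\ge W$.

Take $\kappa=5x\le1/16$ and $z(s)=(\theta_s(W)-W(s)-\kappa\sigma_s^2(W))_+$. Lemma A.1 gives
$$\mathbf Ee^{\kappa mz(s)/2}\le1+\int_0^\infty e^{-t/2}\,dt=3.$$
The occupancy measure $d$ of $\tau$ from $\nu$ is not random. By convexity, $\bar z=\sum_sd(s)z(s)$ therefore also satisfies $\mathbf Ee^{\kappa m\bar z/2}\le3$. Thus $\bar z\le2\ell/(\kappa m)$ with probability at least $1-\delta/2$. On this event, Lemma A.2 gives
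$$V^*(\nu)-U(\nu)\le2\kappa+4x^2/\kappa\le11x.\qquad∎$$

## B Proof of the Overestimation Bound (Lemma 4.2)

Let $\mathcal F$ be the set of functions $f(\rho,s')=c\rho+V(s')$, with $c\in\mathbb R$ and $V\in\mathbb R^S$, such that $|f|\le1$ for all $\rho\in[0,1]$ and all $s'$. It is a symmetric convex body of dimension $S+1$. Let $w_b$ be the final load of batch $b$.

**Lemma B.1.** *Let $\kappa\in(0,1]$, $t>0$ and $R=96n+16t$. With probability at least $1-e^{-t}$, simultaneously for all $f\in\mathcal F$,*
$$\sum_bw_b(\widehat P_b-P_b)f\le\kappa\sum_bw_b\operatorname{Var}_bf+\frac R{\kappa m}.\tag{9}$$

*Proof.* First fix a set $\mathcal B$ of batches, and let $Z_1,Z_2,\dots$ be the independent samples in them. Define the linear functional and the seminorm
$$G_{\mathcal B}(f)=\kappa\sum_j\big(f(Z_j)-\mathbf Ef(Z_j)\big),\qquad\|f\|_{\mathcal B}^2=\kappa^2\sum_j\operatorname{Var}f(Z_j).$$
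The set $\mathcal K=\{f\in\mathcal F:\|f\|_{\mathcal B}^2\le R\}$ is a symmetric convex body. By comparing volumes, it has a $1/2$-net $\mathcal N\subseteq\mathcal K$ with at most $5^{S+1}$ points, in the norm whose unit ball is $\mathcal K$. By linearity, $\max_{\mathcal K}G_{\mathcal B}\le2\max_{\mathcal N}G_{\mathcal B}$.

For $f\in\mathcal K$, inequality (5) gives $\mathbf Ee^{G_{\mathcal B}(f)/4}\le e^{R/16}$. Hence $\Pr[G_{\mathcal B}(f)>R/2]\le e^{-R/16}$. So $G_{\mathcal B}\le R$ on $\mathcal K$, except with probability $5^{S+1}e^{-R/16}$.

On that event, take $f\in\mathcal F\setminus\mathcal K$. Then $\sqrt Rf/\|f\|_{\mathcal B}$ lies in $\mathcal K$, so $G_{\mathcal B}(f)\le\sqrt R\,\|f\|_{\mathcal B}\le\|f\|_{\mathcal B}^2$. Therefore
$$G_{\mathcal B}(f)-\|f\|_{\mathcal B}^2\le R\qquad\text{for all }f\in\mathcal F.\tag{10}$$

Next we count the sets $\mathcal B$ of total capacity at most $3n$. By uniqueness of binary expansions, $\mathcal B$ is determined by the $n$ nonnegative integers $\sum_{k:(i,k)\in\mathcal B}2^k$. Their sum is at most $3n$, so there are at most $\binom{4n}n\le16^n$ such sets. Since $S+1\le2n$ and $16\cdot25<e^6$, inequality (10) holds for all of them with probability at least $1-e^{-t}$.

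Now let $f\in\mathcal F$, and put $D_b=(\widehat P_b-P_b)f-\kappa\operatorname{Var}_bf$. Let $\mathcal B$ be the set of batches drawn by the algorithm for which $D_b>0$. Its capacity is at most $3n$. Since loads never exceed capacities,
$$\sum_bw_bD_b\le\sum_{(i,k)\in\mathcal B}2^kD_{(i,k)}=\frac{G_{\mathcal B}(f)-\|f\|_{\mathcal B}^2}{\kappa m}\le\frac R{\kappa m}.\qquad∎$$

*Proof of Lemma 4.2.* Take $\kappa=5x\le1/16$ and $t=\ell$, and assume (9). Since $\ell\ge\ln6$, we have $R\le70n\ell$. Write
$$V=V^\pi,\qquad\Delta=\frac R{\kappa m},\qquad\Gamma=\sum_bw_b\sigma_b^2(V).$$
The Bellman equation for $\pi$ and the definition of $\pi$ give, for every state $s$,
$$\sum_{b:\,s_b=s}w_b\big(\theta_b(V)-V(s)\big)=0.\tag{11}$$

Apply (3) in the empirical MDP of round $r$, multiply by $\eta_r$, and sum over $r$. Using (11) and then (9) with $f=X_V$, we obtain
$$\frac nH\big(U(\mu)-V(\mu)\big)=\sum_bw_b\big(\widehat\theta_b(V)-V(s_b)\big)=\sum_bw_b(\widehat P_b-P_b)X_V\le\kappa\Gamma+\Delta.\tag{12}$$

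It remains to bound $\Gamma$. We have
$$\sum_bw_b\theta_b(V)^2\ge\sum_bw_bV(s_b)^2\ge\gamma\sum_bw_b\widehat P_bV^2.$$
The first inequality is Jensen's, applied to (11). The second is (2) for the function $V^2$, applied in each empirical MDP and summed over rounds. Since $X_V^2\le1/H+\gamma V(s')^2$, it follows that
$$\Gamma\le\frac nH+\sum_bw_b(\widehat P_b-P_b)f,\qquad\text{where }f=-\gamma V(s')^2\in\mathcal F.$$
Squaring is 2-Lipschitz on $[0,1]$, and $\gamma V(s')=X_V-\rho/H$. Therefore
$$\operatorname{Var}_bf\le4\operatorname{Var}_b(\gamma V)\le8\sigma_b^2(V)+2/H.$$
Now (9) gives $\Gamma\le n/H+8\kappa\Gamma+2\kappa n/H+\Delta$. As $\kappa\le1/16$, we conclude that $\Gamma\le3n/H+2\Delta$. Substituting into (12),
$$U(\mu)-V(\mu)\le3\kappa+\frac{2H\Delta}n\le3\kappa+\frac{140x^2}\kappa=43x.\qquad∎$$

## C Uniform Sampling and the Proof of Theorem 4.5

**Proposition C.1.** *Draw $m$ samples from every arm, and let $\widehat\pi$ be a deterministic optimal policy of the empirical MDP. With probability at least $1-\delta$,*
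$$\max_s\big(V^*(s)-V^{\widehat\pi}(s)\big)\le8\sqrt{H\ln(4n/\delta)/m}.$$

*Proof.* Let $t=\ln(4n/\delta)$ and $\kappa=\sqrt{Ht/m}$. We may assume $\kappa\le1/4$. Apply Lemma A.1 with all arms and $\bar k=0$, so that $W$ is the empirical optimal value. With probability at least $1-\delta$, every arm satisfies
$$|\theta_i(W)-q_i|\le\kappa\sigma_i^2(W)+t/(\kappa m).$$
We have $q_i\le W(s_i)$, with equality on the arms of $\widehat\pi$. Lemma A.2 for an optimal policy gives $V^*-W\le4\kappa$ at every state. Its negated form for $\widehat\pi$ gives $W-V^{\widehat\pi}\le4\kappa$. ∎

*Proof of Theorem 4.5.* Let $L=\lceil4\ln(4S/\delta)\rceil$ and $\epsilon'=\epsilon/5$. If $A<L$, then $\ln(4n/\delta)=O(\ln(2S/\delta))$, and Proposition C.1 suffices. Assume $A\ge L$.

**One run.** Run Algorithm 1 with any $\mu$. By Lemmas 4.1 and 4.2, each of $V^*(s)-U(s)$ and $U(\mu)-V^\pi(\mu)$ exceeds $80\sqrt{H\ln(6/\delta')/m}$ with probability at most $\delta'$, for every $\delta'\in(0,1)$. So their positive parts have expectation $O(\sqrt{H/m})$. Moreover,
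$$(U-V^\pi)_+\le(U-V^\pi)+(V^*-U)_+.$$
By Markov's inequality, some $m=O(H/\epsilon^2)$ therefore ensures
$$\Pr[U(s)<V^*(s)-\epsilon']\le\tfrac1{16}\ \text{ for each }s,\qquad\mathbf E\,\mu\{s:U(s)-V^\pi(s)>\epsilon'\}\le\tfrac1{16}.$$

After the run, estimate each $V^\pi(s)$ by rollouts. A rollout that stops with probability $1-\gamma$ after each step has expected length $H$, and its last reward has mean $V^\pi(s)$. Let $\widetilde V(s)$ be the average over $N=\lceil8/\epsilon'^2\rceil$ rollouts. If they would need more than $32NH$ samples, stop and set $\widetilde V(s)=0$. By the inequalities of Chebyshev and Markov, $|\widetilde V(s)-V^\pi(s)|>\epsilon'$ with probability at most $1/16$.

Call $s$ *flagged* if $U(s)-\widetilde V(s)>2\epsilon'$. The algorithm can observe this. Call $s$ *misjudged* if $U(s)<V^*(s)-\epsilon'$ or $|\widetilde V(s)-V^\pi(s)|>\epsilon'$. Then:

- the expected $\mu$-mass of flagged states is at most $1/8$;
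- each state is misjudged with probability at most $1/8$;
- a state that is neither flagged nor misjudged has $V^\pi(s)\ge V^*(s)-4\epsilon'$.

**Reweighting.** Make $L$ such runs with fresh samples, obtaining $\pi_1,\dots,\pi_L$. Let $F_s$ and $F'_s$ count the runs so far in which $s$ was flagged and misjudged, respectively. In each run use $\mu(s)\propto e^{F_s}$.

Given the past, a run multiplies each of $\sum_se^{F_s}$ and $\sum_se^{F'_s}$ by at most $1+(e-1)/8\le e^{1/4}$ in expectation. So all the counts end below $L/2$, except with probability $2Se^{-L/4}\le\delta/2$. Every state is then neither flagged nor misjudged in some run. Hence $\max_jV^{\pi_j}\ge V^*-4\epsilon'$ at every state.

**Merging.** Form an MDP with $L$ actions, where action $j$ at state $s$ pulls an arm drawn from $\pi_j(\cdot\mid s)$. Its optimal value is at least $\max_jV^{\pi_j}$. Each of its policies defines a policy of the original MDP with the same value. Apply Proposition C.1 to it with accuracy $\epsilon'$ and failure probability $\delta/2$.

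The total number of samples is $O\big((LSA+SL\ln(2SL/\delta))H/\epsilon^2\big)$. Since $L\le A$ and $\ln(2SL/\delta)=O(L)$, this is the claimed bound. ∎

## D Lower Bounds

### D.1 A Testing Lemma

Consider $G$ boxes of $B$ coins each. Independently, each box is *plain* with probability $1/2$, meaning that all its coins have bias $p_0$. Otherwise one uniformly chosen *special* coin has bias $p_1$ instead. Assume $\mathrm{KL}(\mathrm{Ber}(p_0)\|\mathrm{Ber}(p_1))\le\beta$. An algorithm makes at most $Q$ adaptive tosses in expectation, and then guesses for each box whether it is plain.

**Lemma D.1.**

*(i) If the expected fraction of wrong guesses is at most $1/8$, then $Q\ge GB/(3\beta)$.*

*(ii) If all guesses are right with probability at least $1-\delta$, where $\delta\le10^{-2}$, then $Q\ge\frac{GB}{4\beta}\ln\frac G{16\delta}$.*

*Proof.* We use standard facts on relative entropy (Lattimore & Szepesvári, 2020, Chapters 14–15). Include the random seed in the transcript. Let $\mathbb P_j^0$ and $\mathbb P_j^1$ be its laws given that box $j$ is plain and not plain. Let $K_j=\mathrm{KL}(\mathbb P_j^0\|\mathbb P_j^1)$, and let $N_j$ count the tosses in box $j$. Joint convexity and the chain rule give
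$$K_j\le\frac\beta B\,\mathbf E[N_j\mid j\text{ plain}]\le\frac{2\beta}B\,\mathbf EN_j,\qquad\text{so}\qquad\frac1G\sum_jK_j\le\frac{2\beta Q}{GB}.\tag{13}$$

(i) By the Bretagnolle–Huber inequality, guess $j$ is wrong with probability at least $e^{-K_j}/4$. Jensen's inequality and (13) give $2\beta Q/(GB)\ge\ln2$.

(ii) The likelihood factorizes over boxes, so the boxes are independent given the transcript. Let $e_j$ be the posterior probability that guess $j$ is wrong, and let $Y=\sum_je_j$. The posterior probability of some error is at least $1-e^{-Y}\ge\min\{1,Y\}/2$. Hence $\mathbf E\min\{1,Y\}\le2\delta$.

It follows that $\Pr[Y>1]\le2\delta$. It also follows that the numbers $a_j=\Pr[\text{guess }j\text{ is wrong and }Y\le1]$ sum to at most $2\delta$.

Let $\mathcal E_j$ be the event that $Y\le1$ and box $j$ is guessed plain. Then $\mathbb P_j^0(\mathcal E_j)\ge1-6\delta\ge1/2$ and $\mathbb P_j^1(\mathcal E_j)\le2a_j$. By data processing, $K_j\ge\frac12\ln\frac1{2a_j}-\ln2$. By Jensen's inequality, the average of the $K_j$ is at least $\frac12\ln\frac G{16\delta}$. Now apply (13). ∎

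### D.2 Proofs of Theorems 5.1–5.3

Our instances contain an absorbing sink and some *test states*. Rewards are 1 at test states and 0 elsewhere. An arm $i$ of a test state has a rate $\lambda_i\in[1/2,1]$. It moves to the sink with probability $\lambda_i/(2\gamma H)\le1/2$ and otherwise stays in place.

If a policy has mean rate $\lambda$ at a test state, its value there is $v(\lambda)=2/(2+\lambda)$. Thus
$$v(\lambda')-v(\lambda)\ge\tfrac29(\lambda-\lambda')\qquad\text{for }\tfrac12\le\lambda'\le\lambda\le1.\tag{14}$$

Let $\alpha=180\epsilon$. *Ordinary*, *reference* and *special* arms have rates $1$, $1-\alpha$ and $1-2\alpha$, respectively. Ordinary and special arms play the role of coins, and all other arms can be simulated without tosses. Recall that $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. Since $\gamma\ge1/2$, the divergence between an ordinary and a special arm is at most
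$$\beta=16\alpha^2/H$$
in either direction.

*Proof of Theorems 5.1 and 5.3.* Let the initial state move to a uniformly random one of $G=S-2$ test states. At each test state, action 1 is a reference arm, and the other $B=A-1$ actions form a box. Guess that the box at $s$ is plain exactly when $\pi(1\mid s)\ge1/2$.

If this guess is wrong, the mean rate at $s$ exceeds the best rate by at least $\alpha/2$. By (14), $V^*(s)-V^\pi(s)\ge\alpha/9=20\epsilon$.

Since $\gamma\ge1/2$, the condition $\mathcal L_\pi\le\epsilon$ allows at most a tenth of the guesses to be wrong. The expected fraction of wrong guesses is then at most $0.11$, and Lemma D.1(i) proves Theorem 5.1. A policy that is $\epsilon$-optimal from all states gives no wrong guess, so Lemma D.1(ii) proves Theorem 5.3. ∎

*Proof of Theorem 5.2.* Place $M$ test states at depth $D=\lceil\log_AM\rceil$ in a deterministic tree whose root is the initial state. At height $j$ the tree has $\lceil M/A^j\rceil$ nodes, and surplus actions repeat an existing child. There are at most $M-1+D\le2(M-1)$ internal nodes. Including the sink, at most $3M\le S$ states are used, and the rest are unreachable. Since $D\le\lceil H\rceil$ and $H\ge2$, we have $\gamma^D\ge1/8$.

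For an arm $i=(s,a)$ of a leaf, let $y_i$ be $\pi(a\mid s)$ times the probability that $\pi$ reaches $s$. These $MA$ numbers sum to one and do not depend on the rates. By (14),
$$\mathcal L_\pi\ge\frac1{36}\sum_iy_i\big(\lambda_i-\min_j\lambda_j\big).\tag{15}$$

For the first claim, make one arm a reference arm and let the other $MA-1$ form a single box. Guess plain exactly when the reference arm has $y_i\ge1/2$. By (15), a wrong guess implies $\mathcal L_\pi\ge\alpha/72>\epsilon$. Lemma D.1(ii) with $G=1$ gives the bound.

For the second claim, make a uniformly random arm $J$ special and all others ordinary. By (15), $\mathcal L_\pi\le\epsilon$ forces $y_J\ge0.9$. So the algorithm identifies $J$ with probability at least $0.99$.

If the pulls are independent of the observations, arm $J$ is pulled at most $Q/(MA)$ times in expectation. Comparing with the instance in which all arms are ordinary, the mutual information between $J$ and the transcript is at most $\beta Q/(MA)$. Fano's inequality gives
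$$\frac{\beta Q}{MA}\ge0.99\ln(MA)-\ln2.$$
For $MA\ge4$, this is $Q=\Omega(MAH\ln(MA)/\epsilon^2)$, which together with the first claim proves the second. For $MA<4$, the first claim already implies the second. ∎
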